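\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fa}{\mathbf{a}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fe}{\mathbf{e}}
\newcommand{\fg}{\mathbf{g}}
\newcommand{\fm}{\mathbf{m}}
\newcommand{\fr}{\mathbf{r}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fw}{\mathbf{w}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fz}{\mathbf{z}}
\newcommand{\ofu}{\overline{\mathbf{u}}}
\newcommand{\ofus}{{\overline{\mathbf{u}}_{\#}}}
\newcommand{\balpha}{{\boldsymbol{\alpha}}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\intD}{\,\mathrm{d}}

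\title{A short proof of structure preservation for the partially regularized
entropy-based closure of the Boltzmann moment system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moment closure for radiation transport should produce a hyperbolic system that
dissipates an entropy. Schotth\"ofer, Laiu, Frank, and Hauck showed that their
partially regularized entropy-based closure does so. Their argument combines an
infinite-dimensional duality theorem, a reduction to normalized moments, and a
theorem on convex extensions. In this work, we give a proof that needs none of
the three. A quadratic shift of one dual variable shows that the entropy is the
Legendre dual of an explicit potential, whose Hessian is a sum of squares.
Entropy dissipation and symmetrizable hyperbolicity follow for every moment
order, every positive regularization parameter, and every moment vector with
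positive mass. The gradient formula, the scaling law, and the reconstruction
error bound of the closure each follow in a few lines.
\end{abstract}

\noindent\textbf{Keywords} Kinetic Theory $\cdot$ Moment Methods $\cdot$
Entropy Closure $\cdot$ Legendre Duality $\cdot$ Hyperbolicity

\section{Introduction}

Kinetic models of radiation and neutron transport track a particle density over
both position and velocity, which makes them costly to simulate. Moment methods
keep only finitely many velocity averages and rebuild the density from them by a
closure. Levermore's entropy-based closure~\cite{Levermore} selects the density
of least mathematical entropy. The resulting system has a convex entropy, and
hence the symmetric hyperbolic form studied by Godunov~\cite{Godunov} and by
Friedrichs and Lax~\cite{FriedrichsLax}.

This closure is defined only for realizable moments. Alldredge, Frank, and
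Hauck~\cite{AFH} removed the restriction by replacing the moment constraints with
a quadratic penalty, following~\cite{Decarreau}; convergence of the regularized
solutions was analyzed in~\cite{AFG}. A separate line of work lowers the cost of
the closure by learning a convex approximation of the entropy on normalized
moments~\cite{Porteous,ICML}. It relies on a scaling invariance that the penalty
of~\cite{AFH} destroys.

Schotth\"ofer, Laiu, Frank, and Hauck~\cite{SLFH} reconciled the two approaches.
They enforce the zeroth moment $u_0$ exactly and divide the penalty on the other
moments by $u_0$. Their main structural result~\cite[Theorem~5]{SLFH} is that the
system closed with the gradient of this partially regularized entropy dissipates
entropy and is symmetrizable hyperbolic.\footnote{All theorem numbers and
comparisons refer to the arXiv version of~\cite{SLFH}. Our
Theorems~\ref{thm_div}--\ref{thm_main} carry the numbers of their counterparts
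there.} The work lies in showing that the entropy has a positive definite
Hessian. Since $u_0$ appears in the penalty, the dual problem does not have the
form of a Legendre transform, and the argument of~\cite{AFH} does not apply as it
stands. The proof in~\cite{SLFH}, the only one we know of, proceeds in three
stages. It takes strong duality from~\cite{Decarreau}. It then passes, by three
lemmas and a rescaling theorem, to a reduced entropy on normalized moments, whose
convexity rests on H\"older's inequality. Finally, it returns to the full moment
space by the extension theorem of Porteous, Laiu, and
Hauck~\cite[Section~3.1]{Porteous}.

This work replaces these stages by one change of variables. After a quadratic
shift of the zeroth multiplier, the dual problem is the Legendre transform of the
explicit potential in Eq.~\eqref{eq_potential}. Differentiating this potential
twice gives the required positivity. The complete proof of the main result,
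Theorem~\ref{thm_main}, consists of Appendices~\ref{pf_potential}
and~\ref{pf_main}, and its deepest tool is the inverse function theorem. We also
give short proofs of the other theorems of~\cite{SLFH}.

The closest earlier argument is~\cite[Section~3.1]{AFH}, which treats the fully
regularized closure through its potential and serves as our model. The shift
itself appears in~\cite[Theorem~2]{SLFH}, as the discrepancy between the optimal
multiplier and the entropy gradient. Our contribution is to apply it before
optimizing, which yields the potential. The last step, from a convex entropy to
hyperbolicity, is the classical one~\cite{Godunov,FriedrichsLax,Levermore} and is
also used in~\cite{AFH,Porteous,SLFH}.

\section{Entropy-based moment closures}\label{sec_kt}

\subsection{Kinetic equations}

We use the setting and notation of~\cite{SLFH}. The density $f(t,\fx,\fv)$, with
$\fx\in\mathbf{X}\subset\R^3$ and $\fv\in\Sp$, solves
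\begin{equation}\label{eq_kinetic}
\partial_t f+\fv\cdot\nabla_\fx f=Q(f),\qquad
Q(f)(\fv)=\int_{\Sp}k(\fx,\fv\cdot\fv_*)\,[f(\fv_*)-f(\fv)]\intD\fv_*.
\end{equation}
The kernel $k$ is non-negative and, for each $\fx$, bounded; this includes
isotropic scattering. We write $\inner{\cdot}$ for the integral over velocity and
$\norm{\cdot}$ for the Euclidean norm. The kinetic entropy density is
$\eta(f)=f\log f-f$, with $\eta(0)=0$. We will use the elementary inequality
\begin{equation}\label{eq_gibbs}
a\log(a/b)-a+b\ge0\qquad(a\ge0,\ b>0),
\end{equation}
in which equality holds only for $a=b$.

\subsection{Entropy-based closures}

Vectors in $\R^{n+1}$ are columns, split as $\fu=[u_0,\fu_\#]$ with
$\fu_\#\in\R^n$. We set $\fe_0=[1,\mathbf{0}]$ and
\begin{equation}
\U=\{\fu\in\R^{n+1}:u_0>0\},\qquad \ofu=\fu/u_0\quad\text{for }\fu\in\U.
\end{equation}
The basis $\fm=[m_0,\fm_\#]$ consists of polynomials that are linearly
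independent on the velocity domain, and $m_0$ is a positive constant. Let
\begin{equation}\label{eq_L}
L=\max_{\fv}\norm{\fm(\fv)}/m_0.
\end{equation}
The standard choice is the orthonormal spherical harmonics of degree at most $N$,
with $N\ge1$. Then $n+1=(N+1)^2$, $m_0=(4\pi)^{-1/2}$, and $L=\sqrt{n+1}$,
because the squares of the harmonics of degree $\ell$ sum to
$(2\ell+1)/(4\pi)$~\cite{AtkinsonHan}. Our proofs apply equally to the reduced
bases used in two dimensions, and to slab geometry, where the velocity domain is
$[-1,1]$.

Let $F_\fm$ be the set of non-negative integrable functions of velocity. The
standard closure is built on the entropy
\begin{equation}
h(\fu)=\inf\{\inner{\eta(f)}:f\in F_\fm,\ \inner{\fm f}=\fu\},
\end{equation}
defined on the realizable set $\mathcal{R}=\{\inner{\fm f}:f\in F_\fm\}$. Let
$\overline{\mathcal{R}}=\{\fu\in\mathcal{R}:u_0=1\}$, and let
$\partial\overline{\mathcal{R}}$ be its boundary within the hyperplane $u_0=1$.
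The following fact motivates regularization and is not used later.

\begin{theorem}\label{thm_div}
In slab geometry and on the sphere, $h(\ofu)\to\infty$ as
$\ofu\in\overline{\mathcal{R}}$ approaches $\partial\overline{\mathcal{R}}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf_div}.
\end{proof}

\section{Regularized entropy-based moment closures}\label{sec_reg}

We recall the potential of the fully regularized closure in
Section~\ref{sec_full}, find its partially regularized counterpart in
Section~\ref{sec_partial}, and draw the consequences for the moment system in
Section~\ref{sec_prop}.

\subsection{Fully regularized entropy-based closure}\label{sec_full}

For $\Gamma>0$, the closure of~\cite{AFH} minimizes
$\inner{\eta(f)}+\norm{\inner{\fm f}-\fu}^2/(2\Gamma)$. Its dual objective is
\begin{equation}
\Big(\inner{\exp(\balpha\cdot\fm)}+\frac{\Gamma}{2}\norm{\balpha}^2\Big)
-\balpha\cdot\fu.
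\end{equation}
The function in parentheses does not depend on $\fu$. The entropy is its Legendre
dual, and the two have mutually inverse Hessians. We seek a function that plays
the same role for the closure of~\cite{SLFH}.

\subsection{Partially regularized entropy-based closure}\label{sec_partial}

Fix $\gamma>0$ for the rest of the paper.

\begin{definition}[\cite{SLFH}]
For $\fu\in\U$, the partially regularized entropy $h^\gamma(\fu)$ is the infimum
of
\begin{equation}\label{eq_primal}
P(f;\fu)=\inner{\eta(f)}+\frac{1}{2u_0\gamma}\norm{\inner{\fm_\# f}-\fu_\#}^2
\quad\text{over } f\in F_\fm \text{ with } \inner{m_0f}=u_0.
\end{equation}
The dual objective is
\begin{equation}\label{eq_dual}
\phi^\gamma(\balpha;\fu)=\inner{\exp(\balpha\cdot\fm)}-\balpha\cdot\fu
+\frac{u_0\gamma}{2}\norm{\balpha_\#}^2,\qquad\balpha\in\R^{n+1}.
\end{equation}
\end{definition}

The last term of Eq.~\eqref{eq_dual} depends on $\fu$, but only linearly. It can
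therefore be absorbed into $-\balpha\cdot\fu$ by shifting $\alpha_0$.

\begin{definition}
For $\fg\in\R^{n+1}$, let
\begin{equation}\label{eq_shift}
S(\fg)=\fg+\frac{\gamma}{2}\norm{\fg_\#}^2\fe_0
\qquad\text{and}\qquad E_\fg=\exp(S(\fg)\cdot\fm).
\end{equation}
The entropy potential is
\begin{equation}\label{eq_potential}
\Phi(\fg)=\inner{E_\fg}
=\exp\Big(\frac{m_0\gamma}{2}\norm{\fg_\#}^2\Big)\inner{\exp(\fg\cdot\fm)}.
\end{equation}
\end{definition}

The map $S$ is a bijection of $\R^{n+1}$, since it fixes $\fg_\#$ and translates
$g_0$ by a function of $\fg_\#$. When $\balpha=S(\fg)$ is inserted in
Eq.~\eqref{eq_dual}, the quadratic terms outside the exponential cancel:
\begin{equation}\label{eq_key}
\phi^\gamma(S(\fg);\fu)=\Phi(\fg)-\fg\cdot\fu.
\end{equation}
Thus full regularization adds a quadratic to the standard potential
$\inner{\exp(\fg\cdot\fm)}$, whereas partial regularization multiplies it by the
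exponential of a quadratic.\footnote{This factor is the moment generating
function of a centered Gaussian with covariance $m_0\gamma I$. So $\Phi$ is the
standard potential averaged over Gaussian perturbations of $\fm_\#$. The link
between quadratic penalties and Gaussian noise is familiar from the method of
maximum entropy on the mean~\cite{LeBesnerais}. The proofs do not use it.} The
next theorem contains all the convex analysis that we need.

\begin{theorem}\label{thm_potential}
The map $\nabla\Phi$ is a smooth diffeomorphism from $\R^{n+1}$ onto $\U$. For
$\fu\in\U$, let $\fg_\fu^\gamma=(\nabla\Phi)^{-1}(\fu)$. Then
$\balpha_\fu^\gamma=S(\fg_\fu^\gamma)$ is the unique minimizer of
$\phi^\gamma(\cdot\,;\fu)$, the density
$\widetilde f_\fu^\gamma=\exp(\balpha_\fu^\gamma\cdot\fm)$ is the unique
minimizer in Eq.~\eqref{eq_primal}, and
\begin{equation}\label{eq_h}
h^\gamma(\fu)=\fg_\fu^\gamma\cdot\fu-\Phi(\fg_\fu^\gamma)
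=-\phi^\gamma(\balpha_\fu^\gamma;\fu).
\end{equation}
The function $h^\gamma$ is smooth on $\U$, with
\begin{equation}\label{eq_dh}
\nabla h^\gamma(\fu)=\fg_\fu^\gamma
=\balpha_\fu^\gamma-\frac{\gamma}{2}\norm{(\balpha_\fu^\gamma)_\#}^2\fe_0,
\qquad
\nabla^2h^\gamma(\fu)=\big(\nabla^2\Phi(\fg_\fu^\gamma)\big)^{-1}.
\end{equation}
This Hessian is positive definite, so $h^\gamma$ is strictly convex.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf_potential}.
\end{proof}

The theorem also supplies two facts that are used in~\cite{SLFH} without separate
proof. One is the differentiability of $\fu\mapsto\balpha_\fu^\gamma$. The other
is the definiteness of $\nabla^2h^\gamma$, which strict convexity alone would not
imply.

For neural network approximations, one works with normalized moments. The
corresponding reduction precedes the convexity of $h^\gamma$ in~\cite{SLFH}; here
it is a consequence.

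\begin{definition}[\cite{SLFH}]
For $\bbeta,\fw\in\R^n$, let
\begin{equation}
\vartheta(\bbeta)=-\frac{1}{m_0}\log\inner{m_0\exp(\bbeta\cdot\fm_\#)},\qquad
\hat\phi^\gamma(\bbeta;\fw)=\phi^\gamma([\vartheta(\bbeta),\bbeta];[1,\fw]).
\end{equation}
The reduced entropy is
$\hat h^\gamma(\fw)=-\inf_\bbeta\hat\phi^\gamma(\bbeta;\fw)$.
\end{definition}

\begin{theorem}\label{thm_scale}
For each $\fw\in\R^n$, the function $\hat\phi^\gamma(\cdot\,;\fw)$ has a unique
minimizer $\bbeta_\fw^\gamma$. The reduced entropy is strictly convex, with
$\hat h^\gamma(\fw)=h^\gamma([1,\fw])$ and
$\nabla\hat h^\gamma(\fw)=\bbeta_\fw^\gamma$. For $\fu\in\U$,
\begin{equation}\label{eq_scale}
\balpha_{\ofu}^\gamma=[\vartheta(\bbeta_\ofus^\gamma),\bbeta_\ofus^\gamma],\qquad
\balpha_\fu^\gamma=\balpha_{\ofu}^\gamma+\frac{\log u_0}{m_0}\,\fe_0,\qquad
h^\gamma(\fu)=u_0\hat h^\gamma(\ofus)+\frac{u_0}{m_0}\log u_0.
\end{equation}
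\end{theorem}
\begin{proof}
See Appendix~\ref{pf_scale}.
\end{proof}

\subsection{Properties of the partially regularized closure}\label{sec_prop}

As in~\cite{SLFH}, the moment system is closed with the ansatz built from the
entropy gradient,
\begin{equation}\label{eq_ansatz}
f_\fu^\gamma=\exp(\fg_\fu^\gamma\cdot\fm)
=\exp\Big(-\frac{m_0\gamma}{2}\norm{(\fg_\fu^\gamma)_\#}^2\Big)
\widetilde f_\fu^\gamma.
\end{equation}

\subsubsection{Moment reconstruction error}

Let $\fu^\gamma=\inner{\fm f_\fu^\gamma}$ and
$\widetilde\fu^\gamma=\langle\fm\widetilde f_\fu^\gamma\rangle$. Their distances
from $\fu$ can be read off from the equation $\nabla\Phi(\fg_\fu^\gamma)=\fu$.

\begin{theorem}\label{thm_error}
For $\fu\in\U$, we have
$\widetilde\fu^\gamma=\fu-u_0\gamma[0,\bbeta_\ofus^\gamma]$ and
$\norm{\widetilde\fu^\gamma}\le Lu_0$. If $\|\bbeta_\ofus^\gamma\|\le M$, then
$\norm{\widetilde\fu^\gamma-\fu}=u_0\gamma\|\bbeta_\ofus^\gamma\|\le u_0\gamma M$
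and
\begin{equation}\label{eq_error}
\norm{\fu^\gamma-\fu}
\le u_0\gamma M+\big(1-e^{-m_0\gamma M^2/2}\big)\norm{\widetilde\fu^\gamma}
\le u_0\Big(\gamma M+L\big(1-e^{-m_0\gamma M^2/2}\big)\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf_error}.
\end{proof}

The bound in~\cite[Theorem~4]{SLFH} has $1$ in place of $m_0$ and
$(n+1)^{3/2}/\sqrt{4\pi}$ in place of $L$. For the spherical harmonics of degree
at most $N$, it follows from Theorem~\ref{thm_error}, because $m_0<1$,
$L=\sqrt{n+1}$, and $n+1\ge4>\sqrt{4\pi}$.

\subsubsection{Entropy dissipation and hyperbolicity}

We now state the main result. Its proof uses only Theorem~\ref{thm_potential}.

\begin{theorem}\label{thm_main}
For every $\gamma>0$, the moment system
\begin{equation}\label{eq_system}
\partial_t\fu+\nabla_\fx\cdot\inner{\fv\otimes\fm f_\fu^\gamma}
=\inner{\fm Q(f_\fu^\gamma)}
\end{equation}
is symmetrizable hyperbolic on all of $\U$. It admits $h^\gamma$ as a strictly
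convex entropy, with entropy flux
$\mathbf{j}^\gamma(\fu)=\inner{\fv\,\eta(f_\fu^\gamma)}$, and every classical
solution with values in $\U$ satisfies
\begin{equation}\label{eq_dissipation}
\partial_th^\gamma(\fu)+\nabla_\fx\cdot\mathbf{j}^\gamma(\fu)\le0.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf_main}.
\end{proof}

Classical solutions are also the setting of the proof in~\cite{SLFH}. For weak
solutions, an entropy inequality is imposed as an admissibility condition.

\section{Summary and conclusion}

The partially regularized entropy is the Legendre dual of the potential
$\Phi(\fg)=\exp(m_0\gamma\norm{\fg_\#}^2/2)\inner{\exp(\fg\cdot\fm)}$. The
gradient of $\Phi$ is the moment vector, and its inverse Hessian symmetrizes the
moment system. This proves the structure preservation theorem of~\cite{SLFH}
without a general duality theorem, a reduced problem, or a convex extension. The
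reduction to normalized moments remains useful for computation, and is recovered
by restricting the entropy to the hyperplane $u_0=1$.

\appendix

\section{Additional material to Section~\ref{sec_kt}}

\subsection{Proof of Theorem~\ref{thm_div}}\label{pf_div}

We use a supporting hyperplane, as is standard for exponential
families~\cite{BN}.

\begin{proof}
The set $\overline{\mathcal{R}}$ is convex and bounded, so it suffices to treat a
sequence $\fu^{(l)}\in\overline{\mathcal{R}}$ that converges to some
$\fu^*\in\partial\overline{\mathcal{R}}$. Choose $\fb\ne\mathbf{0}$ with
$\fb\cdot\fu_\#\le\fb\cdot\fu^*_\#$ on $\overline{\mathcal{R}}$, and set
$\fa=[-\fb\cdot\fu^*_\#,\fb]$. Then $\fa\cdot\fu^*=0$, and by scaling
$\inner{(\fa\cdot\fm)f}\le0$ for all $f\in F_\fm$. The polynomial $\fa\cdot\fm$
is thus non-positive. It does not vanish identically, so it is negative almost
everywhere.

By Eq.~\eqref{eq_gibbs}, $\eta(f)\ge fy-e^y$ for all real $y$. Taking
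$y=(s\fe_0+\tau\fa)\cdot\fm$ with $s,\tau>0$ and integrating gives
\[
\liminf_{l\to\infty}h(\fu^{(l)})\ge s-e^{m_0s}\inner{\exp(\tau\,\fa\cdot\fm)}.
\]
As $\tau\to\infty$, the integral tends to zero by dominated convergence. Since
$s$ is arbitrary, the claim follows.
\end{proof}

\section{Additional material to Section~\ref{sec_reg}}

\subsection{Proof of Theorem~\ref{thm_potential}}\label{pf_potential}

\begin{proof}
\emph{The potential.} Since $\fm$ is bounded, $\Phi$ is smooth, and
differentiation under the integral gives
\begin{align}
\nabla\Phi(\fg)&=\inner{\fm E_\fg}+\gamma\inner{m_0E_\fg}[0,\fg_\#],
\label{eq_grad}\\
\fz^\top\nabla^2\Phi(\fg)\,\fz
&=\inner{\Big((\fz\cdot\fm+m_0\gamma\,\fz_\#\cdot\fg_\#)^2
+m_0\gamma\norm{\fz_\#}^2\Big)E_\fg}.\label{eq_hess}
\end{align}
If $\fz_\#\ne\mathbf{0}$, the second term in Eq.~\eqref{eq_hess} is positive. If
$\fz_\#=\mathbf{0}$, the first equals $(z_0m_0)^2$. Hence $\nabla^2\Phi$ is
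positive definite and $\nabla\Phi$ is injective. Its values lie in $\U$, because
its zeroth component is $\inner{m_0E_\fg}>0$.

Let $\fu\in\U$. For $\balpha\in\R^{n+1}$, put $s=\alpha_0-L\norm{\balpha_\#}$.
Then $\balpha\cdot\fm\ge m_0s$, so
\[
\phi^\gamma(\balpha;\fu)\ge\Big(\inner{1}e^{m_0s}-u_0s\Big)
+\Big(\frac{u_0\gamma}{2}\norm{\balpha_\#}^2
-(u_0L+\norm{\fu_\#})\norm{\balpha_\#}\Big).
\]
The two terms are bounded below, and tend to infinity with $|s|$ and
$\norm{\balpha_\#}$, respectively. Thus $\phi^\gamma(\cdot\,;\fu)$ attains its
minimum. By Eq.~\eqref{eq_key}, every minimizer has the form $S(\fg)$ with
$\nabla\Phi(\fg)=\fu$. Hence the minimizer is unique and $\nabla\Phi$ maps onto
$\U$. Its inverse is smooth by the inverse function theorem.

\emph{The primal problem.} Write $\fg=\fg_\fu^\gamma$ and
$E=E_\fg=\widetilde f_\fu^\gamma$. By Eq.~\eqref{eq_grad}, the equation
$\nabla\Phi(\fg)=\fu$ reads
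\begin{equation}\label{eq_moments}
\inner{m_0E}=u_0,\qquad\inner{\fm_\#E}=\fu_\#-u_0\gamma\,\fg_\#.
\end{equation}
Let $f$ be admissible in Eq.~\eqref{eq_primal}, and put
$\fr=\inner{\fm_\#f}-\fu_\#$. Then
$\inner{f\log E}=\fg\cdot\fu+\fg_\#\cdot\fr+\frac{u_0\gamma}{2}\norm{\fg_\#}^2$,
and completing the square gives
\begin{equation}\label{eq_gap}
P(f;\fu)=\fg\cdot\fu-\Phi(\fg)+\inner{f\log\frac fE-f+E}
+\frac{\norm{\fr+u_0\gamma\,\fg_\#}^2}{2u_0\gamma},
\end{equation}
where both sides may equal $+\infty$. The last two terms are non-negative, and by
Eq.~\eqref{eq_gibbs} the first of them vanishes only if $f=E$ almost everywhere.
By Eq.~\eqref{eq_moments}, the choice $f=E$ is admissible and makes both vanish.
So $E$ is the unique minimizer, and Eq.~\eqref{eq_h} follows with the help of
Eq.~\eqref{eq_key}.

\emph{The derivatives.} By Eq.~\eqref{eq_h}, $h^\gamma$ is smooth, and
\[
\nabla h^\gamma(\fu)=\fg_\fu^\gamma
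+(\nabla_\fu\fg_\fu^\gamma)^\top\big(\fu-\nabla\Phi(\fg_\fu^\gamma)\big)
=\fg_\fu^\gamma=S^{-1}(\balpha_\fu^\gamma).
\]
Thus $\nabla h^\gamma$ is the inverse map of $\nabla\Phi$, and its Jacobian is
the inverse of the positive definite matrix $\nabla^2\Phi(\fg_\fu^\gamma)$.
\end{proof}

Equation~\eqref{eq_gap} is a penalized form of the Pythagorean identity for
relative entropy~\cite{Csiszar}. See~\cite{Dudik} for the general duality theory
of penalized entropy minimization.

\subsection{Proof of Theorem~\ref{thm_scale}}\label{pf_scale}

\begin{proof}
As a function of $\alpha_0$, the objective
$\phi^\gamma([\alpha_0,\bbeta];[1,\fw])$ equals
$e^{m_0\alpha_0}\inner{\exp(\bbeta\cdot\fm_\#)}-\alpha_0$ plus a constant. Its
unique minimizer is $\vartheta(\bbeta)$. Minimizing first over $\alpha_0$ and
then over $\bbeta$, we see from Theorem~\ref{thm_potential} that
$\bbeta_\fw^\gamma$ exists and is unique, and that
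\[
\balpha_{[1,\fw]}^\gamma=[\vartheta(\bbeta_\fw^\gamma),\bbeta_\fw^\gamma],
\qquad\hat h^\gamma(\fw)=h^\gamma([1,\fw]).
\]
As a restriction of $h^\gamma$, the function $\hat h^\gamma$ is strictly convex,
with gradient $(\fg_{[1,\fw]}^\gamma)_\#=\bbeta_\fw^\gamma$. Finally,
Eq.~\eqref{eq_dual} gives
\[
\phi^\gamma\Big(\balpha+\frac{\log u_0}{m_0}\,\fe_0;\fu\Big)
=u_0\,\phi^\gamma(\balpha;\ofu)-\frac{u_0}{m_0}\log u_0.
\]
Comparing the minimizers and the minima of the two sides proves the rest of
Eq.~\eqref{eq_scale}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_error}}\label{pf_error}

\begin{proof}
By Eqs.~\eqref{eq_dh} and~\eqref{eq_scale},
$(\fg_\fu^\gamma)_\#=\bbeta_\ofus^\gamma$. The formula for
$\widetilde\fu^\gamma$, and with it the value of
$\norm{\widetilde\fu^\gamma-\fu}$, is therefore Eq.~\eqref{eq_moments}. By
Eq.~\eqref{eq_L},
$\norm{\widetilde\fu^\gamma}\le L\langle m_0\widetilde f_\fu^\gamma\rangle=Lu_0$.
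By Eq.~\eqref{eq_ansatz},
$\fu^\gamma=\exp(-m_0\gamma\|\bbeta_\ofus^\gamma\|^2/2)\,\widetilde\fu^\gamma$.
The triangle inequality now gives Eq.~\eqref{eq_error}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}\label{pf_main}

\begin{proof}
Write $\fg=\nabla h^\gamma(\fu)$ and $f=f_\fu^\gamma=\exp(\fg\cdot\fm)$, and let
$F_i(\fu)=\inner{v_i\fm f}$ for $i=1,2,3$. By Theorem~\ref{thm_potential}, the
matrix $K=\nabla^2h^\gamma(\fu)=\nabla_\fu\fg$ is symmetric, positive definite,
and smooth in $\fu$. The chain rule gives
\[
K\,\nabla_\fu F_i=K\inner{v_i\,\fm\fm^\top f}K,
\]
which is symmetric. Hence $K$ symmetrizes Eq.~\eqref{eq_system}.

Since $\eta'(f)=\log f=\fg\cdot\fm$, we have, for $l=0,\dots,n$,
\[
\partial_{u_l}j_i^\gamma=\inner{v_i(\fg\cdot\fm)\,\partial_{u_l}f}
=\nabla h^\gamma\cdot\partial_{u_l}F_i.
\]
So $h^\gamma$ and $\mathbf{j}^\gamma$ form an entropy/entropy-flux pair. For a
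classical solution, take the scalar product of Eq.~\eqref{eq_system} with $\fg$
and use the symmetry of the kernel in $\fv$ and $\fv_*$:
\begin{align*}
\partial_th^\gamma(\fu)+\nabla_\fx\cdot\mathbf{j}^\gamma(\fu)
&=\inner{Q(f)\log f}\\
&=-\frac12\int_{\Sp}\!\int_{\Sp}k\,\big(f(\fv_*)-f(\fv)\big)
\big(\log f(\fv_*)-\log f(\fv)\big)\intD\fv_*\intD\fv.
\end{align*}
The right-hand side is non-positive, because $k\ge0$ and the logarithm is
increasing.
\end{proof}

\end{document}
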